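# Almost Global Consensus and Formation Control on $SE(3)$ for Switching Topologies without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats consensus and formation control for fully actuated rigid bodies whose interaction graph is directed, switches in time, and is uniformly quasi-strongly connected. Each body knows its mass and inertia. It measures its own velocities and the relative poses and velocities of its neighbors. There is no common frame, no communication and no controller state. Two smooth static force and torque laws are given. The first needs no knowledge of the network and, from almost every initial state, synchronizes the rotations and the linear velocities exponentially. The second has one gain, chosen from bounds on the number of agents, the weights and the connectivity times. It makes consensus at rest, or any prescribed formation at rest, exponentially stable and attractive from almost every initial state. Both laws use the six velocity components of a body to hold a $3\times2$ matrix that its neighbors can observe. It is also shown that, with four or more agents, every kinematic law that turns an agent straight towards a lone neighbor fails on an open set of initial rotations under some periodic switching.

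## 1 Introduction

This work asks whether rigid bodies that only observe each other can reach consensus, or a formation, on $SE(3)$ from almost every initial state when the interaction graph is directed and switching.

The setting is that of Thunberg, Goncalves and Hu [1]. Under switching, their relative kinematic laws synchronize rotations that start in a ball of radius less than $\pi/2$; see also [2]. Their almost global results use absolute rotations, and hence a common frame. Their force and torque laws are for fixed graphs. The restriction on the initial rotations reflects a real difficulty. Gradient laws on multiply connected manifolds have stable twisted states [3], and directed graphs can create attractors away from consensus even on spheres [4].

Larger regions of attraction have been obtained in two main ways. One is to restrict the graph. The reshaped law of Tron, Afsari and Vidal [5], tuned to the size of the network, is almost global on fixed undirected graphs. The recent hybrid law of Lin et al. [6] is global on $SE(3)$ for fixed undirected trees. The other way is to run linear consensus on auxiliary variables and let the rotations follow them. This idea is due to Sarlette, Sepulchre and Leonard [7, 8], and was developed further by Thunberg, Markdahl and Goncalves [9]. It covers directed and time-varying graphs, but the auxiliary variables must be stored and transmitted. The communication-free law in [8] is local and needs an undirected graph. Randomization is a further option, studied on the circle in [10].

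We show that on $SE(3)$ the auxiliary variables need be neither stored nor transmitted. A rotation is determined by two of its columns, so a $3\times 2$ auxiliary matrix suffices. A rigid body has exactly six velocity components, and its neighbors can measure them. We therefore let the velocities represent the matrix. Signalling through motion is an old idea [11]. The difficulty here is that the same six velocities must also move the body to its target and then vanish.

The main result is Theorem 2. Given bounds on the network, one smooth static law makes consensus at rest exponentially stable and almost globally attractive for every switching graph within those bounds. It uses the same measurements as the relative force and torque laws in [1]. To our knowledge, no earlier static law without a common frame is almost global for this class of graphs. Theorem 1 shows that no bounds are needed if only the rotations and the velocities are to agree.

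Section 2 contains preliminaries, Section 3 the problem and Section 4 the two control laws. These are analyzed in Sections 5 and 6. Section 7 shows that reshaping the relative kinematic laws cannot give the network-independent synchronization of Theorem 1.

## 2 Preliminaries

### 2.1 Euclidean transformations and dynamics

We write $|\cdot|$ for the Euclidean and Frobenius norms, $e_1,e_2,e_3$ for the standard basis, and $\widehat xy=x\times y$. Agent $i\in\{1,\dots,n\}$ has pose and body velocity

$$G_i=\begin{bmatrix}R_i&T_i\\0&1\end{bmatrix}\in SE(3),\qquad \xi_i=\begin{bmatrix}\widehat\omega_i&v_i\\0&0\end{bmatrix}.$$

The relative pose $G_{ij}=G_i^{-1}G_j$ consists of $R_{ij}=R_i^TR_j$ and $T_{ij}=R_i^T(T_j-T_i)$. The dynamics are

$$\dot G_i=G_i\xi_i,\qquad J_i\dot\omega_i+\widehat\omega_iJ_i\omega_i=\boldsymbol\tau_i,\qquad m_i(\dot v_i+\widehat\omega_iv_i)=\boldsymbol f_i. \tag{1}$$

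Agent $i$ knows $J_i$ and $m_i$. We therefore specify control laws through $\dot\omega_i$ and $\dot v_i$, and (1) gives the torque and the force.

### 2.2 A matrix representation for the velocities

Let $E=[e_1\ e_2]\in\mathbb R^{3\times2}$. With superscripts denoting components, define the linear isomorphism

$$\Lambda(\omega,v)=\begin{bmatrix}v^1&(v^3-\omega^3)/2\\(v^3+\omega^3)/2&v^2\\-\omega^2&\omega^1\end{bmatrix}.$$

It satisfies $|\Lambda(\omega,v)|^2\le|\omega|^2+|v|^2$. For $Y=[y_1\ y_2]\in\mathbb R^{3\times 2}$, its inverse is given by

$$\Pi_\omega Y=e_1\times y_1+e_2\times y_2,\qquad \Pi_vY=(Y_{11},\,Y_{22},\,Y_{12}+Y_{21})^T.$$

With $D=\operatorname{diag}(1,1,2)$, for $x\in\mathbb R^3$ and symmetric $P\in\mathbb R^{2\times2}$,

$$\Pi_\omega(\widehat xE)=Dx,\qquad\Pi_\omega(EP)=0. \tag{2}$$

Set

$$M_i=E+\Lambda(\omega_i,v_i),\qquad X_i=R_iM_i.$$

Then $(R_i,T_i,X_i)$ are global coordinates for the state of agent $i$, and $\omega_i=\Pi_\omega(R_i^TX_i)$. The agent is at rest exactly when $X_i=R_iE$.

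### 2.3 Kinematics

Identify $\mathbb R^3$ with the pure quaternions. A nonzero quaternion $q$ represents the rotation $x\mapsto qxq^{-1}$. Define the linear map

$$A(Y)q=-\tfrac12(y_1qe_1+y_2qe_2).$$

Up to a factor, this is Davenport's matrix from attitude determination [12].

Let $P$ be symmetric with eigenvalues $\sigma_1,\sigma_2$ and orthonormal eigenvectors $p_1,p_2$, viewed in $\operatorname{span}(e_1,e_2)$. Then $A(EP)q=-\frac12\sum_k\sigma_kp_kqp_k$. In the orthonormal basis $1,p_1,p_2,p_1p_2$,

$$A(EP)=\tfrac12\operatorname{diag}(\sigma_1+\sigma_2,\ \sigma_1-\sigma_2,\ \sigma_2-\sigma_1,\ -\sigma_1-\sigma_2). \tag{3}$$

In particular $A(E)=\operatorname{diag}(1,0,0,-1)$.

**Lemma 1.** *Let $F(t)\in SO(3)$ be continuous and piecewise $C^1$, with $F^T\dot F=\widehat w$. Suppose that $q$ solves*

$$\dot q=A(F^TX_i)q-\tfrac12wq \tag{4}$$

*and represents $F^TR_i$ at one time. Then it does so at all times.*

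*Proof:* Let $F^TX_i=[y_1\ y_2]$. Then $Q=F^TR_i$ solves

$$\dot QQ^T=(Qe_1\times y_1+Qe_2\times y_2-w)^\wedge.$$

If $q$ represents $Q'$, the pure part of $2\dot qq^{-1}$ is $Q'e_1\times y_1+Q'e_2\times y_2-w$. Hence $Q'$ solves the same equation. ∎

### 2.4 Connectivity

At time $t\ge0$, agent $i$ observes the agents in $\mathcal N_i(t)$, where $i\in\mathcal N_i(t)$. The pair $(i,j)$ is an edge when $j\in\mathcal N_i(t)$, and it has a weight $a_{ij}>0$. The neighborhoods are functions of time only. They are right-continuous and switch finitely often on bounded intervals. A graph is *quasi-strongly connected* if some node, called a center, can be reached from every node.

**Definition 1.** The switching graph is *$(\Delta,\delta)$-connected*, where $\Delta,\delta>0$, if for every $t$ the edges that are present for a total time of at least $\delta$ in $[t,t+\Delta]$ form a quasi-strongly connected graph.

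The graphs in [1] are uniformly quasi-strongly connected with a window $T^\sigma$ and individual dwell times $\tau_D$. They are $(T^\sigma+2\tau_D,\tau_D)$-connected.

By *network bounds* we mean positive numbers $(\bar n,a_-,a_+,\Delta,\delta)$. A network satisfies them if $n\le\bar n$, all $a_{ij}\in[a_-,a_+]$, and the graph is $(\Delta,\delta)$-connected.

Let $\operatorname{osc}x=\max_{i,j}|x_i-x_j|$. The next lemma is standard, cf. [13]. We include a proof because uniform constants are needed.

**Lemma 2.** *Suppose the network bounds hold, with weights that may be piecewise continuous in time. There are $K\ge1$ and $\lambda\in(0,1]$, depending only on the bounds, and probability vectors $\pi(t)$, depending only on the weighted switching graph, with the following property. Every solution of*

$$\dot x_i=\sum_{j\in\mathcal N_i}a_{ij}(x_j-x_i)+f_i(t)$$

*in a Euclidean space satisfies, for $t\ge s$,*

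$$\operatorname{osc}x(t)\le Ke^{-\lambda(t-s)}\operatorname{osc}x(s)+K\int_s^te^{-\lambda(t-r)}\operatorname{osc}f(r)\,dr, \tag{5}$$

$$\dot{\bar x}=\sum_i\pi_if_i,\qquad\text{where }\bar x=\sum_i\pi_ix_i. \tag{6}$$

*Proof:* The transition matrix $\Phi$ of $\dot x=-L(t)x$, with $L$ the graph Laplacian, is stochastic. For $d=\bar na_+$ the matrix $dI-L$ is nonnegative. Hence, entrywise,

$$\Phi(t+\Delta,t)\ge e^{-d\Delta}\Big(I+\int_t^{t+\Delta}(dI-L)\,dr\Big).$$

So the diagonal entries, and the entries on the edges in Definition 1, are at least $\gamma=\min(1,a_-\delta)e^{-d\Delta}$.

Of two disjoint nonempty sets of nodes, one omits a given center and so has an edge leaving it. Hence any two rows of a product of $\bar n$ such matrices have a common column in which both entries are at least $\gamma^{\bar n}$. The product contracts $\operatorname{osc}$ by the factor $1-\gamma^{\bar n}$, and variation of constants gives (5).

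It also follows that $\Phi(t,s)\to\mathbf 1\pi(s)^T$ as $t\to\infty$, for a probability vector $\pi(s)$. From $\pi(t)^T\Phi(t,s)=\pi(s)^T$ we get $\dot\pi^T=\pi^TL$, which gives (6). ∎

Note that $|x_i-\bar x|\le\operatorname{osc}x$.

## 3 Consensus and formation control

### 3.1 Consensus

Agent $i$ measures $\xi_i$, and it measures $G_{ij}$ and $\dot G_{ij}$ for $j\in\mathcal N_i$. Since $\dot G_{ij}=G_{ij}\xi_j-\xi_iG_{ij}$, these determine $\omega_j$ and $v_j$. For each neighborhood, the control of agent $i$ must be a smooth function of the current measurements.

Define

$$\Theta=\max_i|\omega_i|+\max_{i,j}|R_{ij}-I|,\qquad\nu=\max_i|v_i|,\qquad\eta=\Theta+\nu+\operatorname{osc}T.$$

The goal is *consensus at rest*, that is, $\eta=0$. "Almost every" refers to Lebesgue measure on the full state space $(SE(3)\times\mathbb R^6)^n$. The exceptional set may depend on the switching graph.

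### 3.2 Formation

We use the transformation from [1]. Given desired poses $G_i^*$, let

$$\tilde G_i=G_iG_i^{*-1},\qquad\tilde\xi_i=G_i^*\xi_iG_i^{*-1}.$$

Then $\dot{\tilde G}_i=\tilde G_i\tilde\xi_i$, and agent $i$ can assign $\dot{\tilde\xi}_i$ freely. If it knows $G_j^*$ for $j\in\mathcal N_i$, it can compute $\tilde G_{ij}=G_i^*G_{ij}G_j^{*-1}$ and $\tilde\xi_j$. Consensus at rest in the new variables means that all bodies are at rest and $G_{ij}=G_i^{*-1}G_j^*$. Theorem 2 below therefore applies to every formation.

## 4 Control laws

For $Y\in\mathbb R^{3\times2}$ let

$$h(Y)=2Y(I+Y^TY)^{-1}-Y.$$

We use three properties of $h$.

- It satisfies $h(RY)=Rh(Y)$ for $R\in SO(3)$.
- Its first and second derivatives are bounded. Their coefficients are products of the bounded matrices $(I+Y^TY)^{-1}$, $(I+YY^T)^{-1}$, $Y(I+Y^TY)^{-1}$ and their transposes.
- Its flow keeps the singular vectors fixed and moves the singular values by $\dot\sigma=\sigma(1-\sigma^2)/(1+\sigma^2)$. So every matrix of rank two flows to $\mathcal S=\{FE:F\in SO(3)\}$.

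For a gain $\varepsilon\ge0$ define

$$U_i=-\widehat\omega_iM_i+\sum_{j\in\mathcal N_i}a_{ij}(R_{ij}M_j-M_i)+\varepsilon h(M_i).$$

### The first control law

Take $\varepsilon=0$ and

$$\dot\omega_i=\Pi_\omega U_i,\qquad\dot v_i=\Pi_vU_i. \tag{7}$$

This law is polynomial in the measurements.

### The second control law

Take $\varepsilon>0$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Define

$$\chi_i=\chi\Big(\varepsilon^{-2}\sum_{j\in\mathcal N_i}\big(|\omega_j|^2+|v_j|^2+|R_{ij}-I|^2\big)\Big),$$

$$c_{ij}=T_{ij}+R_{ij}v_j-v_i,\qquad b_i=-\widehat\omega_iv_i-v_i+\varepsilon^2\sum_{j\in\mathcal N_i}\frac{a_{ij}c_{ij}}{\sqrt{1+|c_{ij}|^2}}.$$

The law is

$$\dot\omega_i=\Pi_\omega U_i,\qquad\dot v_i=(1-\chi_i)\Pi_vU_i+\chi_ib_i. \tag{8}$$

An agent thus uses its force for position control only while it and its neighbors are nearly aligned and nearly at rest.

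Since $\dot X_i=R_i(\widehat\omega_iM_i+\dot M_i)$, both laws give

$$\dot X_i=\sum_{j\in\mathcal N_i}a_{ij}(X_j-X_i)+\varepsilon h(X_i)+W_i. \tag{9}$$

For (7), $W_i=0$. For (8), $W_i=\chi_iR_i\Lambda(0,b_i-\Pi_vU_i)$, which is bounded.

The right-hand side of (9) grows at most linearly in $X$, so all solutions are forward complete. The map from the initial state to the state at a later time is a diffeomorphism onto its image. Preimages of null sets under this map are therefore null.

## 5 Results for the first control law

**Theorem 1.** *Let $n$ and the positive weights be arbitrary, and let the graph be $(\Delta,\delta)$-connected for some $\Delta,\delta$. Suppose (7) is used. For almost every initial state there are $R^\infty\in SO(3)$ and $v^\infty\in\mathbb R^3$ such that, exponentially,*

$$R_i\to R^\infty,\qquad\omega_i\to0,\qquad v_i\to v^\infty\qquad\text{for all }i.$$

*Proof:* By (9) and Lemma 2, every $X_i$ converges exponentially to $X^\infty=\sum_j\pi_j(0)X_j(0)$. This matrix has rank two for almost every $X(0)$. Fix such an $X(0)$. It determines $X(\cdot)$, independently of the initial rotations and translations. Write $X^\infty=R^\infty EP$ with $P$ symmetric and positive definite.

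Apply Lemma 1 with $F=R^\infty$. By (3), the symmetric matrix $A(EP)$ has the simple largest eigenvalue $\alpha=\frac12\operatorname{tr}P$, with eigenvector $1$. The function $z=e^{-\alpha t}q$ satisfies

$$\dot z=(A(EP)-\alpha I)z+O(e^{-\lambda t})z.$$

By Gronwall's inequality $z$ is bounded. Its pure part therefore decays exponentially, and its real part converges exponentially to a number $\ell_i(q(0))$.

The functional $\ell_i$ is linear. It is nonzero, since the solution with $z(t_1)=1$ has a limit close to $1$ when $t_1$ is large. Thus $\ell_i(q(0))\ne0$ for almost every $R_i(0)$. In that case $R_i\to R^\infty$ and $M_i=R_i^TX_i\to EP$ exponentially. Hence $\omega_i\to0$ by (2), and $v_i\to\Pi_v(EP-E)$. Fubini's theorem in the coordinates $(R,T,X)$ completes the proof. ∎

**Remark 1.** Under (7) the relative translations converge, but not to prescribed values, and the group keeps coasting. The second law removes both defects.

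## 6 Results for the second control law

**Theorem 2.** *For all network bounds there is $\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, there are $\eta_0,\kappa,\mu>0$ for which the following holds. Suppose (8) is used on any network that satisfies the bounds.*

1. *Consensus at rest is uniformly exponentially stable: if $\eta(t_1)\le\eta_0$, then*
$$\eta(t)\le\kappa e^{-\mu(t-t_1)}\eta(t_1)\qquad\text{for all }t\ge t_1.$$
2. *The initial states from which $\eta\to0$ form an open set whose complement has measure zero. From each of them, all $G_i$ converge to one constant element of $SE(3)$ and all $\xi_i$ converge to zero, with errors $O(e^{-\mu t})$.*

**Remark 2.** No law of the kind allowed in Section 3.1 can be stable and have an empty exceptional set. For a fixed graph and $n\ge2$, the relative dynamics are time-invariant on $SE(3)^{n-1}\times\mathbb R^{6n}$. This space is not contractible, so it carries no globally asymptotically stable equilibrium [14].

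In this section, $C$, the numbered constants and the constants in $O(\cdot)$ estimates within the proofs depend only on the network bounds. We take $\varepsilon$ small in terms of these bounds. The proof uses two lemmas. The first describes (9) when all $\chi_i$ vanish.

**Lemma 3.** *Let $X$ solve (9) with $W=0$ for $t\ge t_1$. There is a solution $Z$ of $\dot Z=\varepsilon h(Z)$ such that $X_i-Z\to0$ for all $i$. It can be chosen so that $Z(t_1)$ has rank two for almost every $X(t_1)$.*

*Proof:* Let $t_1=0$ and $o=\operatorname{osc}X(0)$. Since $h$ is Lipschitz, (5) and Gronwall's inequality give $\operatorname{osc}X\le Koe^{-3\lambda t/4}$. By (6),

$$\dot{\bar X}=\varepsilon h(\bar X)+O(oe^{-3\lambda t/4}).$$

The flow $\varphi_t$ of $\varepsilon h$ has Lipschitz constant at most $e^{\lambda|t|/4}$. For $s\ge t$, the derivative of $\varphi_{t-s}(\bar X(s))$ with respect to $s$ is therefore $O(oe^{\lambda(s-t)/4}e^{-3\lambda s/4})$. Hence

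$$Z(t)=\lim_{s\to\infty}\varphi_{t-s}(\bar X(s))$$

exists, solves $\dot Z=\varepsilon h(Z)$, depends continuously on $X(0)$, and satisfies

$$|X_i-Z|\le Coe^{-3\lambda t/4}. \tag{10}$$

Now let $X'$ be a second solution with $X_i(0)-X_i'(0)=Y$ for all $i$, and let $Z'$ be the corresponding limit. Put

$$\zeta=Z-Z',\qquad y_i=X_i-X_i'-\zeta.$$

Then $y$ solves the system in Lemma 2 with input $\varepsilon f$, where

$$f_i=\big[h(X_i)-h(X_i'+\zeta)\big]+\big[h(X_i'+\zeta)-h(X_i')-h(Z'+\zeta)+h(Z')\big].$$

The bounds on the derivatives of $h$, together with (10), give

$$|f_i|\le C|y_i|+C|X_i'-Z'||\zeta|\le C|y_i|+Co|\zeta(0)|e^{-\lambda t/2}.$$

By (10), $N=\sup_{t,i}e^{\lambda t/2}|y_i(t)|$ is finite and $\bar y\to0$. Also $\operatorname{osc}y(0)=0$. Estimate $\operatorname{osc}y(t)$ by (5), and $\bar y(t)$ by integrating (6) over $[t,\infty)$. This gives

$$N\le C\varepsilon\big(N+o|\zeta(0)|\big).$$

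For small $\varepsilon$ we obtain $N\le o|\zeta(0)|$, and hence

$$|Y|=|y_i(0)+\zeta(0)|\le(1+o)|\zeta(0)|.$$

So on each translate of the six-dimensional subspace $\{X_1=\dots=X_n\}$, the map $X(0)\mapsto Z(0)\in\mathbb R^{3\times2}$ is injective with a Lipschitz inverse. The matrices of rank less than two form a closed null set. Their preimage is thus closed and null in each translate, and Fubini's theorem applies. ∎

The second lemma describes the system near rest. It holds whatever the translations and the values of the $\chi_i$.

**Lemma 4.** *There is $r_0>0$, depending only on the network bounds, with the following property. If $\Theta+\nu\le r_0$ on $[t_1,t_2)$, then on that interval*

$$\Theta(t)\le Ce^{-\lambda(t-t_1)/2}\Theta(t_1). \tag{11}$$

*If moreover $t_2=\infty$, then $\chi_i=1$ for all $i$ and all large $t$.*

*Proof:* Define the small vectors $x_i$ by $R_1^TR_i=\exp\widehat x_i$. Then $x_1=0$ and

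$$R_{ij}=I+(x_j-x_i)^\wedge+O(\Theta^2),\qquad\dot x_i=\omega_i-\omega_1+O(\Theta^2).$$

Write $E+\Lambda(0,v_i)=EP_i$, where $P_i$ is symmetric, and put $r=r_0+\varepsilon$. Then

$$U_i=-\widehat\omega_iE+\sum_{j\in\mathcal N_i}a_{ij}\big((x_j-x_i)^\wedge E+\Lambda(\omega_j-\omega_i,v_j-v_i)\big)+\varepsilon h(EP_i)+O(r\Theta). \tag{12}$$

The matrix $h(EP_i)$ is $E$ times a symmetric matrix, and it equals $-\Lambda(0,v_i)+O(|v_i|^2)$.

Let $s_i=\omega_i+Dx_i$. Applying $\Pi_\omega$ to (12) and using (2),

$$\dot\omega_i=-D\omega_i+\sum_{j\in\mathcal N_i}a_{ij}(s_j-s_i)+O(r\Theta),$$

$$\dot s_i=\sum_{j\in\mathcal N_i}a_{ij}(s_j-s_i)-D\omega_1+O(r\Theta).$$

For $t'<t_2$ let $\|f\|=\sup_{t_1\le t\le t'}e^{\lambda(t-t_1)/2}|f(t)|$. The term $D\omega_1$ is common to all agents, so it does not contribute in (5). Since $D\ge I$ and $\lambda\le1$, we get

$$\|\operatorname{osc}s\|\le C\Theta(t_1)+Cr\|\Theta\|,\qquad\|\omega_i\|\le\Theta(t_1)+C\|\operatorname{osc}s\|+Cr\|\Theta\|.$$

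From $Dx_i=s_i-s_1-\omega_i+\omega_1$ we have $\Theta\le C(\operatorname{osc}s+\max_i|\omega_i|)$. Thus $\|\Theta\|\le C\Theta(t_1)+Cr\|\Theta\|$, which gives (11) when $r_0$ and $\varepsilon$ are small.

Applying $\Pi_v$ to (12),

$$\Pi_vU_i=\sum_{j\in\mathcal N_i}a_{ij}(v_j-v_i)-\varepsilon v_i+O(\varepsilon r_0|v_i|)+O(\Theta).$$

Let $\nu_0=\bar na_+\varepsilon^2$, and suppose that $|v_i|=\nu>\nu_0$. Then $v_i^T(v_j-v_i)\le0$ and $v_i^T\widehat\omega_iv_i=0$. For small $r_0$ it follows that

$$\tfrac d{dt}|v_i|\le-(1-\chi_i)\tfrac\varepsilon2\nu-\chi_i(\nu-\nu_0)+C\Theta\le-\tfrac\varepsilon2(\nu-\nu_0)+C\Theta.$$

If $t_2=\infty$, then $\Theta\to0$, and so $\limsup\nu\le\nu_0$. For small $\varepsilon$ we have $\bar n\nu_0^2<\varepsilon^2/2$. Hence eventually all $\chi_i=1$. ∎

*Proof of Theorem 2:*

**Step 1: stability.** Suppose that all $\chi_i=1$ on an interval starting at $t_1$. Let $u_i=R_iv_i$ and $c_i=T_i+u_i$. Then $R_ic_{ij}=c_j-c_i$, and

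$$\dot c_i=\sum_{j\in\mathcal N_i}\frac{\varepsilon^2a_{ij}}{\sqrt{1+|c_j-c_i|^2}}(c_j-c_i),\qquad\dot u_i=-u_i+\dot c_i. \tag{13}$$

Here $\operatorname{osc}c$ is nonincreasing. The weights in (13) are therefore bounded below in terms of $\varepsilon$, $a_-$ and $\operatorname{osc}c(t_1)$. By Lemma 2, $\operatorname{osc}c$ decays exponentially. So do $\dot c_i$, $u_i$ and $\operatorname{osc}T\le\operatorname{osc}c+2\nu$.

Choose $\eta_1>0$ so that $\eta\le\eta_1$ implies $\Theta+\nu\le r_0$, $\operatorname{osc}c\le1$ and all $\chi_i=1$. As long as $\eta\le\eta_1$, (11) and (13) give

$$\eta(t)\le\kappa e^{-\mu(t-t_1)}\eta(t_1),$$

where $\kappa\ge1$ and $\mu>0$ depend only on $\varepsilon$ and the bounds. If $\eta(t_1)\le\eta_0:=\eta_1/(2\kappa)$, then $\eta$ never reaches $\eta_1$. This proves part 1.

By continuous dependence, the set of initial states with $\eta\to0$ is open. On it the velocities decay at the rate $\mu$, so the poses converge to a common constant at that rate.

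By Lemma 4 and (13), $\eta\to0$ along every solution with

$$\Theta+\nu\le r_0\quad\text{for all large }t. \tag{14}$$

It remains to prove (14) for almost every initial state.

**Step 2: the matrices gather near $\mathcal S$.** If $\chi_i\ne0$, then $|\omega_j|$, $|v_j|$ and $|R_{ij}-I|$ are less than $\varepsilon$ for all $j\in\mathcal N_i$. In that case $U_i$ and $b_i$ are $O(\varepsilon)$. Hence $|W_i|\le C\varepsilon$ everywhere. By (5), (9) and Gronwall's inequality, every solution satisfies

$$\operatorname{osc}X\le C_1\varepsilon \tag{15}$$

from some time on. We consider only such times.

Let $\rho$ be the distance from $\bar X$ to $\mathcal S$. When $\rho<\frac12$, the nearest point $FE$, with $F\in SO(3)$, is the polar factor of $\bar X$ and depends smoothly on $\bar X$. In terms of the singular values of $\bar X$, we have $\rho^2=\sum_k(\sigma_k-1)^2$ and

$$\langle\bar X-FE,h(\bar X)\rangle=-\sum_k(\sigma_k-1)^2\frac{\sigma_k(1+\sigma_k)}{1+\sigma_k^2}\le-\frac{\rho^2}2.$$

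If some $\chi_i\ne0$, then $|X_i-R_iE|\le\varepsilon$, so $\rho\le(C_1+1)\varepsilon$. Therefore $W=0$ whenever $\rho>(C_1+1)\varepsilon$. If also $\rho<\frac12$, then (6) gives

$$\dot\rho\le-\tfrac\varepsilon2\rho+C\varepsilon^2.$$

So there is $C_2>C_1+1$ such that the inequality

$$\rho\le C_2\varepsilon, \tag{16}$$

once true, stays true.

Suppose that (16) never becomes true. Then $W=0$ from some integer time $m$ on. The solution $Z$ in Lemma 3 must have rank less than two, since otherwise $Z$, and with it $\bar X$, would approach $\mathcal S$. The state at time $m$ thus lies in a null set. Taking the union over $m$ shows that, for almost every initial state, (15) and (16) hold for all $t\ge m$, for some integer $m$.

**Step 3: each rotation locks on or stays far away.** Consider such a solution for $t\ge m$. By (6), $\dot{\bar X}=O(\varepsilon)$, so $\dot F=O(\varepsilon)$. Also $F^TX_j=E+O(\varepsilon)$. By Lemma 1, $F^TR_j$ is represented by a solution of

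$$\dot q=\big(\operatorname{diag}(1,0,0,-1)+B_j(t)\big)q. \tag{17}$$

The matrix $B_j$ is determined by $X(\cdot)$ and has norm at most $\beta=C_3\varepsilon<\frac16$.

Let $q_0$ and $q_v$ be the real and pure parts of $q$, and let $z=|q_v|/|q_0|$. When $z\le2$ we have $|q|\le3|q_0|$. In the sense of Dini derivatives,

$$\tfrac d{dt}|q_0|\ge(1-3\beta)|q_0|,\qquad\tfrac d{dt}|q_v|\le3\beta|q_0|,\qquad\dot z\le-z+9\beta. \tag{18}$$

So if $z\le2$ at some time, this remains true, and eventually $F^TR_j=I+O(\varepsilon)$. We then say that agent $j$ *locks on*.

If all agents lock on, then eventually $R_{ij}=I+O(\varepsilon)$ and $M_i=R_i^TX_i=E+O(\varepsilon)$. This gives (14) for small $\varepsilon$.

If agent $j$ does not lock on, then

$$|q_v|\ge2|q_0|\quad\text{for all }t\ge m. \tag{19}$$

**Step 4: staying far away is exceptional.** Under (19), the angle $\theta$ of $F^TR_j$ satisfies $\sin^2(\theta/2)\ge\frac45$. Hence

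$$|(F-R_j)E|^2=|F-R_j|^2-|(F-R_j)e_3|^2\ge8\sin^2\tfrac\theta2-4\sin^2\tfrac\theta2\ge\tfrac{16}5.$$

Since $X_j=FE+O(\varepsilon)$, it follows that $|\omega_j|^2+|v_j|^2\ge|X_j-R_jE|^2\ge1$. Thus $\chi_i=0$ whenever $j\in\mathcal N_i(t)$, and in particular $\chi_j=0$.

For $t\ge m$ the solution therefore also solves a modified system $\Sigma_j$, in which $\chi_i$ is replaced by $0$ whenever $j\in\mathcal N_i(t)$. Write $\Sigma_j$ in the coordinates $(R,T,X)$. By (9), its equations for $X$ and for $(R_i,T_i)_{i\ne j}$ do not contain $R_j$ or $T_j$.

Let $\mathcal B_{j,m}$ be the closed set of states at time $m$ whose $\Sigma_j$-solution satisfies (15), (16) and (19) for all $t\ge m$. Fix all coordinates except $R_j(m)$, in such a way that the resulting section of $\mathcal B_{j,m}$ is nonempty. This fixes $X(\cdot)$, and hence $F(\cdot)$ and the linear system (17).

A nonzero solution of (17) that satisfies (19) obeys

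$$\tfrac d{dt}\log|q|\le\frac{q_0^2}{|q|^2}+\beta\le\tfrac15+\beta<\tfrac12.$$

The solutions for which $e^{-t/2}q$ is bounded form a linear subspace. It is a proper subspace, because by (18) the solution with $q(m)=1$ grows at least at the rate $1-3\beta>\frac12$. A proper subspace of the quaternions represents a null set of rotations.

So every section of $\mathcal B_{j,m}$ is null, and by Fubini's theorem $\mathcal B_{j,m}$ is null. Taking the union over $j$ and $m$ shows that all agents lock on from almost every initial state. This proves (14), and with it the theorem. ∎

**Remark 3.** The construction depends on the dimension. On $SE(d)$ the auxiliary matrix has $d(d-1)$ entries, whereas the velocity has $d(d+1)/2$ components. The two numbers agree exactly when $d=3$.

## 7 Control on the kinematic level

Now let $\omega_i$ be the control. We call a kinematic law *radial* if it has two properties:

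- $\omega_i=0$ when $\mathcal N_i=\{i\}$;
- $\omega_i=g_{ij}(\theta)u$ when $\mathcal N_i=\{i,j\}$ and $R_{ij}$ has angle $\theta<\pi$ and axis $u$. Here $g_{ij}$ is $C^1$ on $[0,\pi)$, zero at $0$, and positive on $(0,\pi)$.

The functions $g_{ij}$ may depend on $n$, and nothing is assumed about larger neighborhoods. The relative laws of [1], in the representations listed there, are radial, and so is the continuous-time form of the law in [5]. Let $d$ denote the Riemannian distance on $SO(3)$.

**Proposition 1.** *For every $n\ge4$ and every radial law, there are a periodic, uniformly strongly connected switching graph with a dwell time and a nonempty open set of initial rotations from which $\max_jd(R_1,R_j)\ge\pi/2$ for all $t$.*

As in [3], the agents are kept on a noncontractible loop. The switching makes this possible with a number of agents that does not depend on the law.

*Proof:* Take indices modulo $n$, and put $g_k=g_{k,k+1}$, $d_k=d(R_k,R_{k+1})$ and $\ell=5\pi/6$. Choose $b\in(0,\ell/2)$ so small that

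$$\max_{[0,b]}g_k\le\min_{[\ell/2,\ell]}g_k\quad\text{for all }k.$$

The graph runs through the stages $k=1,\dots,n$ periodically. In stage $k$, agent $k$ observes agent $k+1$, and every other agent observes only itself. The union over a period is a directed cycle. During stage $k$, agent $k$ moves along a shortest geodesic and $\dot d_k=-g_k(d_k)$. Let $\psi_k$ be the map that the stage induces on $d_k$. Choose the length of the stage so that $\psi_k(\ell)=b$.

On $[\ell/2,\ell]$ we have $\psi_k'(s)=g_k(\psi_k(s))/g_k(s)\le1$. It follows that

$$s-\psi_k(s)\le\ell-b\quad\text{for all }s\in[0,\ell],$$

the case $s\le\ell/2$ being immediate.

Suppose that, at the start of stage $k$, all $d_j\le\ell$ and $d_{k-1}\le b$. Agent $k$ travels at most $\ell-b$, so all $d_j\le\ell$ throughout the stage. At its end $d_k\le b$, which is the same hypothesis for stage $k+1$.

If the hypothesis holds initially, the sides of the closed geodesic polygon through $R_1,\dots,R_n$ thus stay shorter than $\pi$. The polygon varies continuously, so its homotopy class is constant.

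Place the agents in order around a one-parameter subgroup, with $d_n=b/2$ and the other gaps equal to $(2\pi-b/2)/(n-1)<\ell$. This configuration and all nearby ones satisfy the hypothesis and give noncontractible polygons. The vertices of such a polygon cannot lie in an open ball of radius $\pi/2$, since that ball is convex and contractible. ∎

## Conclusions

Fully actuated rigid bodies can reach consensus, or any formation, at rest on $SE(3)$ from almost every initial state under directed, uniformly quasi-strongly connected switching. They can do so with smooth static feedback, without communication or a common frame, provided one gain is chosen from bounds on the network. Rotations and velocities can be synchronized without such bounds, whereas no radial kinematic law synchronizes four or more rotations almost globally under all such switching. The design couples the translations to the rotations, since the linear velocity carries half of the auxiliary matrix.

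The gain obtained from the proof is conservative, the model is assumed exact, and collisions are not considered. We do not know whether Theorem 2 has a counterpart without network bounds, or one on $SO(3)$ that uses torques alone.

## References

[1] J. Thunberg, J. Goncalves and X. Hu. Consensus and formation control on SE(3) for switching topologies. *Automatica* 66, 2016. arXiv:1511.00240.

[2] P. O. Pereira, D. Boskos and D. V. Dimarogonas. A common framework for attitude synchronization of unit vectors in networks with switching topology. arXiv:1509.08343.

[3] J. Markdahl. Synchronization on Riemannian manifolds: multiply connected implies multistable. *IEEE Trans. Automat. Control* 66, 2021. arXiv:1906.07452.

[4] G. Sidorenko and J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341, 2026.

[5] R. Tron, B. Afsari and R. Vidal. Intrinsic consensus on SO(3) with almost-global convergence. *IEEE Conference on Decision and Control*, 2012.

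[6] F. Lin, M. Wang, H. Su, Z. Zeng and A. Tayebi. Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3). arXiv:2611.12851, 2026.

[7] A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. *SIAM J. Control Optim.* 48, 2009.

[8] A. Sarlette, R. Sepulchre and N. E. Leonard. Autonomous rigid body attitude synchronization. *Automatica* 45:572–577, 2009.

[9] J. Thunberg, J. Markdahl and J. Goncalves. Dynamic controllers for column synchronization of rotation matrices: a QR-factorization approach. *Automatica* 93:20–25, 2018.

[10] A. Sarlette, S. E. Tuna, V. D. Blondel and R. Sepulchre. Global synchronization on the circle. *IFAC World Congress*, 2008.

[11] D. Raghunathan and J. Baillieul. Motion based communication channels between mobile robots. *IEEE/RSJ International Conference on Intelligent Robots and Systems*, 2009.

[12] F. L. Markley and J. L. Crassidis. *Fundamentals of Spacecraft Attitude Determination and Control.* Springer, 2014.

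[13] L. Moreau. Stability of continuous-time distributed consensus algorithms. *IEEE Conference on Decision and Control*, 2004.

[14] S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters* 39:63–70, 2000.
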